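# Dynamic portfolio choice with small quadratic impact costs: expansions to all orders in smooth factor models

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study a finite-horizon Merton problem with a quadratic cost of size λ on the trading rate. We expand the value function and the optimal trading rate to every order in √λ, with error bounds that are locally uniform in the state and uniform up to the horizon. The N-th truncation yields a strategy within O(λ^{N+1}) of the optimum. There are several assets with smooth, bounded, factor-driven return coefficients, and the utility lies in a smooth class containing the power, logarithmic, exponential and quadratic utilities. We assume a regular Merton solution, and verify this for deterministic return coefficients, for complete markets, and for affine risk tolerance with nondegenerate factors. The cost may be a penalty in the objective. It may instead be deducted from wealth, if relative risk aversion lies between positive constants and the Merton and initial positions lie suitably inside the long-only, unlevered region. The result extends and corrects the first-order expansion of Lim and Wimonkittiwat.**

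## I. Introduction

When fast trading is expensive, an investor cannot hold the Merton portfolio [2] and must decide how quickly to move toward it. Lim and Wimonkittiwat [1] studied this question for one asset, constant coefficients, quadratic utility and a quadratic trading penalty of size $\lambda$. Their main result, [1, Theorem 5.1], is a first-order expansion in $\sqrt\lambda$ involving the *liquidity time* $(T-t)/\sqrt\lambda$. They proposed several assets and nonquadratic utilities as extensions.

The first-order theory is now well developed. The closest work is by Moreau, Muhle-Karbe and Soner [3], who treat general utilities and Markovian markets with remainder $o(\sqrt\lambda)$. They impose hypotheses on the frictional value function, for which they give sufficient conditions, and add a terminal penalty that removes the dependence on liquidity time. See also [4] for long horizons and [5], [6] for nonlinear impact. Chandra and Papanicolaou [7] compute part of the next term formally, for exponential utility on an infinite horizon. For quadratic tracking of an exogenous target, exact solutions are given in [8] and sharp rates in [9].

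This paper has three contributions, all under the assumptions of Sections II and III. First, we construct every term of the finite-horizon expansion, including its dependence on liquidity time, and bound the remainder. To our knowledge, no such result was available for general utilities. Second, we expand the optimal trading rate and give strategies that lose only $O(\lambda^{N+1})$, for any $N$. Third, we correct the first-order term of [1] and compute the next term in their model at zero interest rate. We assume nothing about the frictional value function. We do need more smoothness and boundedness than [3], and our impact matrix does not depend on wealth.

The two time scales come from [1] and singular perturbation theory [10]. Fixing each term by a solvability condition at the next order is the corrector method, used in [3]. Stopping a candidate on a rare event and verifying it by convexity has a first-order precedent in [5]. The work here lies in making these steps accurate to every order.

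Section II treats the Merton problem and Section III adds trading costs. Section IV relates the two. The expansion is proved in Section V, and Section VI contains examples.

## II. Portfolio Selection in the Liquid Market

### Asset dynamics

Let $w$ be a multidimensional Brownian motion. A factor $f\in\mathbb R^{d_f}$, which may be absent, and the prices $S_1,\dots,S_d$ satisfy

$$df=b(t,f)dt+a(t,f)dw,\qquad dS_i=S_i\,dL_i,\qquad dL=\mu(t,f)dt+\sigma(t,f)dw. \tag{1}$$

The interest rate is zero; Section III explains how to include a constant rate. A problem started at time $t$ uses the augmented filtration of the increments of $w$ after $t$, with conditional expectations $\mathbb E_s$. We write $\mathcal G$ for the generator of $f$.

A smooth function on $[0,T]\times\mathbb R^j$ is in $C_b^\infty$ if it and each of its derivatives are bounded. It is *tame* if it and each of its derivatives are bounded by $Ce^{C|\cdot|}$, with $C$ depending on the derivative.

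**(A1)** The coefficients $a,b,\mu,\sigma$ are in $C_b^\infty$, and $\Sigma=\sigma\sigma^\top$ is uniformly positive definite. The impact matrix $\Lambda(t,f)$ is symmetric and positive definite, and $\Lambda,\Lambda^{-1}$ are tame.

We use the following standard facts about diffusions with $C_b^\infty$ coefficients [11]. Their increments have Gaussian tails, and their derivatives in the initial point have uniformly bounded moments of all orders. Expectations of tame functions may therefore be differentiated under the expectation, and they solve the backward equation.

### The Merton problem

**(A2)** The utility $\Phi:\mathbb R\to[-\infty,\infty)$ is concave and upper semicontinuous. On an open interval $D$ it is smooth, $\Phi''<0$, and $\Phi'(D)=(0,\infty)$. The function $h:\mathbb R\to D$ defined by $\Phi'(h(y))=e^{-y}$ satisfies $h''/h'\in C_b^\infty$.

The ratio $h''/h'$ is constant for power, logarithmic and exponential utility. It is also constant for $\Phi(x)=x-\eta x^2/2$, with $D=(-\infty,1/\eta)$.

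We write $x=h(y)$ and $Y=(y,f)$. Tameness and membership in $C_b^\infty$ for functions of $(t,x,f)$ refer to the coordinates $(t,Y)$. The risk tolerance $R=-\Phi'/\Phi''$ equals $h'(y)$. Both $R$ and $1/R$ are tame, so $\partial_x=R^{-1}\partial_y$ preserves tameness.

The dynamic programming equation for maximizing $\mathbb E\Phi(x_T)$ subject to $dx=\pi^\top dL$ is

$$V_t+\mathcal GV+\sup_\pi\Big\{\pi^\top(\mu V_x+\sigma a^\top V_{xf})+\tfrac12\pi^\top\Sigma\pi\,V_{xx}\Big\}=0,\qquad V(T)=\Phi. \tag{2}$$

**(A3)** Equation (2) has a solution $V_M$ on $[0,T]\times D\times\mathbb R^{d_f}$ with $\partial_xV_M>0$ and $q:=-\partial_{xx}V_M>0$. The functions $V_M$, $1/\partial_xV_M$ and $1/q$ are tame, and the maximizer $\pi_M$ satisfies $\pi_M/R\in C_b^\infty$.

*Proposition 2.1:* Under (A1) and (A2), condition (A3) holds in each of these cases:

1. $\mu$ and $\sigma$ do not depend on $f$;
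2. $\sigma$ is a square matrix;
3. $h''/h'$ is constant and $aa^\top$ is uniformly positive definite.

*Proof:* In cases 1 and 2 we use the martingale method [12]. Set

$$\Xi=\int_t^T\mu^\top\Sigma^{-1}\sigma\,dw+\frac12\int_t^T\mu^\top\Sigma^{-1}\mu\,ds,\qquad H(t,\xi,f)=\mathbb E[e^{-\Xi}h(\xi+\Xi)].$$

Under the measure $e^{-\Xi}\mathbb P$, the pair $(\xi+\Xi,f_T)$ is the endpoint of a diffusion with $C_b^\infty$ coefficients. By (A2),

$$h'(\xi+u)\ge e^{-C|u|}h'(\xi),\qquad |h^{(j)}(\xi+u)|\le C_je^{C|u|}h'(\xi)\quad(j\ge1).$$

Hence $H_\xi\ge h'(\xi)/C$, and every derivative of $H$ of positive order is $O(h'(\xi))$. For time derivatives this follows from the backward equation. Thus $H_t/H_\xi$ and $H_f/H_\xi$ are in $C_b^\infty$.

The solution $\xi(t,y,f)$ of $H=h(y)$ is the flow of $\dot\xi=-H_t/H_\xi$ with $\xi(T)=y$. So $\xi-y\in C_b^\infty$ and $\xi_y\ge1/C$.

Let $\tilde\Phi(v)=\sup_x(\Phi(x)-vx)$. The function $\mathbb E\tilde\Phi(ve^{-\Xi})$ solves a linear backward equation, and its derivative in $v$ at $v=e^{-\xi}$ is $-H$. The Legendre transform turns that equation into (2), because $a^\top H_f$ lies in the range of $\sigma^\top$ in both cases. It gives

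$$V_M=\mathbb E\Phi(h(\xi+\Xi)),\quad \partial_xV_M=e^{-\xi},\quad q=\frac{e^{-\xi}}{H_\xi},\quad \frac{\pi_M}{R}=\frac{\Sigma^{-1}(\mu+\sigma a^\top H_f/H_\xi)}{\xi_y}.$$

These formulas imply (A3).

In case 3 let $\beta=h''/h'$. If $\beta\ne1$, add a constant to $\Phi$ so that $R\Phi'=(\beta-1)\Phi$. Then $V_M=e^{g(t,f)}\Phi$ solves (2) if $g(T)=0$ and

$$g_t+\mathcal Gg+\tfrac12|a^\top g_f|^2+\tfrac{\beta-1}2\big|\Sigma^{-1/2}(\mu+\sigma a^\top g_f)\big|^2=0.$$

This equation is uniformly parabolic, and its nonlinearity is a quadratic polynomial in the gradient with $C_b^\infty$ coefficients. It therefore has a solution bounded in $C^{1+\alpha/2,2+\alpha}$ [13, Theorem V.8.1]. Schauder estimates give $g\in C_b^\infty$, and $\pi_M/R=\Sigma^{-1}(\mu+\sigma a^\top g_f)$. If $\beta=1$, then $R\Phi'$ is constant, and we take $V_M=\Phi+\frac12R\Phi'\,\mathbb E\int_t^T\mu^\top\Sigma^{-1}\mu\,ds$. ∎

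## III. Illiquid Portfolio Selection

### Trading rate and liquidity costs

The control is now the dollar trading rate $\rho$. Write $|\rho|_\Lambda^2=\rho^\top\Lambda\rho$ and fix $\chi\in\{0,1\}$. The dynamics and objective are

$$\begin{gathered}d\pi_i=\rho_i\,ds+\pi_i\,dL_i,\qquad dx=\pi^\top dL-\chi\tfrac\lambda2|\rho|_\Lambda^2ds,\\ J(\rho)=\mathbb E\Big[\Phi(x_T)-(1-\chi)\tfrac\lambda2\int_t^T|\rho|_\Lambda^2ds\Big].\end{gathered} \tag{3}$$

The value $V(t,x,f,\pi)$ is the supremum of $J$ over the Hilbert space $\mathcal A$ of progressively measurable $\rho$ with $\mathbb E\int_t^T|\rho|_\Lambda^2ds<\infty$. For $\chi=0$ the cost is a penalty, as in [1]. For $\chi=1$ it is paid from wealth, as in [3], [4].

A constant interest rate $r$ is removed by multiplying $x,\pi,\rho$ at time $s$ by $e^{r(T-s)}$. This replaces $\mu$ by the excess return and $\Lambda$ by $e^{-(2-\chi)r(T-s)}\Lambda$.

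Let $\Delta=\{p:p_i>0,\ \sum_ip_i<1\}$. For $\chi=1$ only, we also assume the following.

**(A4)** $D=(0,\infty)$, the ratio $R(x)/x$ lies between two positive constants, and $\pi_M/x$ stays in a compact subset of $\Delta$.

For $\chi=0$, let $\mathcal S$ be the set of all initial states with $t\in[0,T]$ and $x\in D$. For $\chi=1$, require in addition that

$$\{p:(p-\pi)^\top\Lambda(p-\pi_M)\le0\}\subset x\Delta. \tag{4}$$

The left side is the $\Lambda$-ball with diameter $[\pi,\pi_M]$. For one asset, (4) just says $0<\pi<x$. In both cases $\mathcal S$ is relatively open.

*Proposition 3.1:* $V$ is concave in $(x,\pi)$. Wherever $V>-\infty$, there is a unique optimal control $\rho^*$.

*Proof:* Let $Q_{s,i}=S_i(T)/S_i(s)-1$. Integration by parts gives

$$x_T=x+\pi^\top Q_t+\int_t^T\big(\rho_s^\top Q_s-\chi\tfrac\lambda2|\rho_s|_\Lambda^2\big)ds. \tag{5}$$

When $\chi=1$, $\Phi$ is strictly increasing where it is finite. So in both cases $J$ is jointly concave in $(x,\pi,\rho)$, and strictly concave in $\rho$ where finite. Since $\Phi(x)\le C+x$, the random variable in (3) is at most

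$$C+x+\pi^\top Q_t+\int_t^T\big(\lambda^{-1}Q_s^\top\Lambda^{-1}Q_s-\tfrac\lambda4|\rho_s|_\Lambda^2\big)ds,$$

a bound of the type used in [14]. Hence $J\to-\infty$ as $\|\rho\|_{\mathcal A}\to\infty$, and $J$ is upper semicontinuous by Fatou's lemma. A concave functional with these properties attains its maximum. ∎

### Dynamic programming operator

Let $\mathcal L$ be $\partial_t$ plus the generator of $(x,f,\pi)$ when $\rho=0$. For smooth $U$ with $m[U]:=1-\chi+\chi U_x>0$, define

$$\rho[U]=\frac{\Lambda^{-1}U_\pi}{\lambda\,m[U]},\qquad \mathcal H[U]=\mathcal LU+\frac{U_\pi^\top\Lambda^{-1}U_\pi}{2\lambda\,m[U]}.$$

Under the rate $\rho$, the drift of $U$ minus the running penalty is

$$\mathcal LU+\rho^\top U_\pi-\tfrac\lambda2m[U]|\rho|_\Lambda^2=\mathcal H[U]-\tfrac\lambda2m[U]\,|\rho-\rho[U]|_\Lambda^2. \tag{6}$$

The dynamic programming equation is thus $\mathcal H[V]=0$, with feedback $\rho[V]$. We will apply (6) only to smooth approximations of $V$.

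## IV. Relationship to the Merton Problem

Set $\varepsilon=\sqrt\lambda$, $m=m[V_M]$, and

$$z=(m\Lambda)^{1/2}(\pi-\pi_M),\qquad \Gamma=\Big(\frac qm\Lambda^{-1/2}\Sigma\Lambda^{-1/2}\Big)^{1/2},\qquad G=\Gamma\tanh(\tau\Gamma).$$

The square roots and their inverses are tame. Indeed, each derivative of a positive square root $A$ solves an equation $AX+XA=B$, where $B$ involves lower derivatives of $A$, and $|X|\le C|A^{-1}||B|$.

Equation (2) says that $\mathcal LV_M=-\frac12|\Gamma z|^2$. This is the tracking identity behind [1, Theorem 4.1]. For $U=V_M-\varepsilon W(t,\tau,Y,z)$, evaluated at $\tau=(T-t)/\varepsilon$, it gives

$$\mathcal H[U]=\partial_\tau W-\tfrac12|\Gamma z|^2-\varepsilon\mathcal LW+\frac{|\nabla W|^2}{2(1-\varepsilon\mathcal BW)},\qquad \rho[U]=-\frac{(m\Lambda)^{-1/2}\nabla W}{\varepsilon(1-\varepsilon\mathcal BW)}. \tag{7}$$

Here $\nabla$ is the gradient in $z$ and $\mathcal B=\chi m^{-1}\partial_x$. The operators $\mathcal L$ and $\mathcal B$ act in the original variables $(t,x,f,\pi)$ with $\tau$ frozen.

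By Itô's formula,

$$dy=\frac{\pi^\top dL}R-\frac{h''}{2h'}\frac{\pi^\top\Sigma\pi}{R^2}ds-\chi\frac{\lambda|\rho|_\Lambda^2}{2R}ds. \tag{8}$$

Let $Y^M$ be the Merton state, obtained by putting $\pi=\pi_M$ and omitting the cost. Its coefficients are in $C_b^\infty$. So for tame $g$, the function

$$\mathcal Kg(t,Y)=\mathbb E\Big[\int_t^Tg(s,Y_s^M)ds\ \Big|\ Y_t^M=Y\Big]$$

is tame, vanishes at $T$, and satisfies $(\mathcal L\mathcal Kg)|_{z=0}=-g$. Finally, the instantaneous covariance of $z$ at $z=0$ is

$$\Theta=m\Lambda^{1/2}\nu\nu^\top\Lambda^{1/2},\qquad \nu=\operatorname{diag}(\pi_M)\sigma-(\partial_x\pi_M)\pi_M^\top\sigma-(\partial_f\pi_M)a.$$

## V. Asymptotic Expansions

We assume (A1)–(A3), and (A4) if $\chi=1$. Constants $C$ may change between occurrences but never depend on $\varepsilon$. The notation $O(\varepsilon^\infty)$ means $O(\varepsilon^p)$ for every $p$.

### The coefficients

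Call a smooth function $g(t,\tau,Y)$, $\tau\ge0$, *transient* if, for every $j$, it and each of its $(t,Y)$-derivatives have a bound $C(1+\tau)^{-j}e^{C|Y|}$. Here $C$ may depend on $j$ and on the derivative. Let $\mathcal P$ be the class of polynomials in $z$ whose coefficients are sums of a tame function of $(t,Y)$ and a transient function. For $F\in\mathcal P$, put $\bar F=\lim_{\tau\to\infty}F$.

The variables $z$ and $\pi$ are affine functions of each other with tame coefficients. So $\mathcal P$ is an algebra preserved by $\mathcal L$, $\mathcal B$, $\partial_x$ and $\partial_\pi$.

By Duhamel's formula, a $(t,Y)$-derivative of $e^{-\tau\Gamma}$ of order $j$ is bounded by $Ce^{C|Y|}(1+\tau)^je^{-\tau/|\Gamma^{-1}|}$. Since $\Gamma^{-1}$ is tame, $e^{-\tau\Gamma}$ is transient. So are $(I+e^{-2\tau\Gamma})^{-1}-I$ and $G-\Gamma$.

Define $\mathcal D=\partial_\tau+(Gz)^\top\nabla$ and $\Pi(u,\tau)=\cosh(u\Gamma)\cosh(\tau\Gamma)^{-1}$.

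*Lemma 5.1:* If $F\in\mathcal P$ and $\bar F|_{z=0}=0$, then

$$\mathcal IF(t,\tau,Y,z):=\int_0^\tau F(t,u,Y,\Pi(u,\tau)z)\,du$$

belongs to $\mathcal P$, vanishes at $\tau=0$, and satisfies $\mathcal D\mathcal IF=F$.

*Proof:* The equation follows from $\partial_\tau\Pi=-\Pi G$. For membership in $\mathcal P$, treat each monomial of $F$ separately. The coefficient of degree zero is transient, and its integral $\int_0^\infty-\int_\tau^\infty$ is tame plus transient.

For positive degree, use

$$\Pi(u,\tau)=e^{-(\tau-u)\Gamma}(I+e^{-2u\Gamma})(I+e^{-2\tau\Gamma})^{-1}.$$

Each coefficient of the integrand is a finite sum of products $g_1(\tau-u)g_2(u)g_3(\tau)$, with $g_1$ transient and $g_2,g_3$ tame plus transient. The tame part of $g_2$ is handled as in degree zero. Its transient part gives a convolution of two transient functions, which is transient, as one sees by splitting the integral at $\tau/2$. ∎

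We now define $W_k=v_k+c_k(t,Y)$ recursively, starting from $v_0=\frac12z^\top Gz$. Write $W^{(k)}=\sum_{j\le k}\varepsilon^jW_j$, and let $[\varepsilon^k]$ denote the coefficient of $\varepsilon^k$ in a formal power series. For $k\ge1$ set

$$F_k=\mathcal LW_{k-1}-[\varepsilon^k]\frac{|\nabla W^{(k-1)}|^2}{2(1-\varepsilon\mathcal BW^{(k-1)})}.$$

Let $F_k^\circ$ be the same expression with $c_{k-1}$ replaced by zero. The recursion is

$$c_{k-1}=\mathcal K\big(\bar F_k^\circ|_{z=0}\big),\qquad v_k=\mathcal IF_k. \tag{9}$$

In particular,

$$W_0=\tfrac12z^\top\Gamma\tanh(\tau\Gamma)z+\tfrac12\mathcal K\operatorname{tr}(\Gamma\Theta). \tag{10}$$

Define

$$U_N=V_M-\varepsilon W^{(N)}\big|_{\tau=(T-t)/\varepsilon},\qquad \rho_N=\rho[U_N].$$

Let $\ell=(\log(1/\varepsilon))^{2/3}$ and $\omega=e^{|Y|}(1+|z|)$. We write $C_\varepsilon$ for any quantity of the form $Ce^{C\ell}$, so that $\varepsilon^\delta C_\varepsilon\to0$ for every $\delta>0$. The symbol $\partial$ without a subscript denotes the gradient in $(x,\pi)$.

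*Proposition 5.1:* Recursion (9) defines $W_k\in\mathcal P$ for all $k$, and $U_N(T)=\Phi$. Fix $n\ge N$. For small $\varepsilon$, on $\{|Y|\le\ell,\ |z|\le\ell\}$ we have $m/2\le m[U_N]\le2m$ and

$$|\mathcal H[U_N]|+|\partial\mathcal H[U_N]|\le C\varepsilon^{N+1}\omega^C,\qquad |\rho_n-\rho_N|\le C\varepsilon^N\omega^C, \tag{11}$$

$$(m\Lambda)^{1/2}\rho_N=-\varepsilon^{-1}Gz+B_N+O(\varepsilon\omega^C)\quad\text{for some }B_N\in\mathcal P^d. \tag{12}$$

*Proof:* We have $F_k=F_k^\circ+\mathcal Lc_{k-1}-\frac12|Gz|^2\mathcal Bc_{k-1}$. The choice of $c_{k-1}$ therefore gives $\bar F_k|_{z=0}=0$, and Lemma 5.1 applies at every step. The terminal condition holds because $v_k|_{\tau=0}=0$ and $c_k(T)=0$.

Insert $W^{(N)}$ in (7). The coefficient of $\varepsilon^0$ in $\mathcal H$ vanishes because $\partial_\tau G+G^2=\Gamma^2$. For $1\le k\le N$, the coefficient of $\varepsilon^k$ is $\mathcal DW_k-F_k=0$. These equations also show that $\partial_\tau W_k\in\mathcal P$. Hence $(1-\varepsilon\mathcal BW^{(N)})\mathcal H[U_N]$ is $\varepsilon^{N+1}$ times a polynomial in $\varepsilon$ with coefficients in $\mathcal P$.

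On the stated set, $|\varepsilon\mathcal BW^{(N)}|\le\varepsilon C_\varepsilon\le\frac12$, and likewise for $n$. All the estimates now follow from (7). ∎

### The candidate strategies

Fix $N$ and a compact set $K\subset\mathcal S$ of initial states. All estimates below are uniform on $K$.

The strategy $\hat\rho^N$ follows the feedback $\rho_N$ until the first time $\theta$ at which $s=T$, $|Y_s|=\ell$, $|z_s|=\ell$, or, if $\chi=1$, $\pi_s/x_s\notin\Delta$. The coefficients are smooth on this bounded region, so the state is well defined up to $\theta$. If $\theta<T$, we continue as follows.

If $\chi=1$, trading stops. Then $x_s/x_\theta$ is a convex combination of $1$ and the ratios $S_i(s)/S_i(\theta)$. By (A4), $|y_s-y_\theta|\le C\max_i|\log(S_i(s)/S_i(\theta))|$.

If $\chi=0$, we liquidate before wealth can leave $D$. Set

$$\xi_s=\sum_i\pi_i(\theta)\frac{S_i(s)}{S_i(\theta)},\qquad \psi_s=\int_\theta^s\!\!\int_\theta^u\frac{|\xi_u-\xi_v|^6}{(u-v)^3}dv\,du.$$

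The Garsia–Rodemich–Rumsey inequality [15], with the functions $u^6$ and $u^{1/2}$, states that $|\xi_s-\xi_\theta|^6\le C_0\psi_s$ for every continuous path. The constant $C_0$ depends only on $T$. Put

$$\alpha=\min_\pm|h(y_\theta\pm1)-h(y_\theta)|,\qquad \phi_s=(1-C_0\psi_s/\alpha^6)^+.$$

Keep the fraction $\phi_s$ of the shares held at $\theta$, so that $\hat\rho^N_i(s)=\dot\phi_s\pi_i(\theta)S_i(s)/S_i(\theta)$. While $\phi>0$ we have $|\xi-\xi_\theta|\le\alpha$. Therefore

$$|x_s-x_\theta|=\Big|\phi_s(\xi_s-\xi_\theta)-\int_\theta^s(\xi_u-\xi_\theta)d\phi_u\Big|\le\alpha,$$

which gives $|y_s-y_\theta|\le1$.

Normalize $S_i(t)=1$. Then $\|S_u-S_v\|_p\le C|u-v|^{1/2}$, and $\sup_s S_i(s)^{\pm1}$ has moments of all orders. Also $|\pi_\theta|+1/\alpha\le C_\varepsilon$. Minkowski's inequality yields $\|\dot\phi_s1_{s>\theta}\|_p\le C_\varepsilon$.

For both values of $\chi$, it follows that $\hat\rho^N\in\mathcal A$. With $\omega^*=\sup_{t\le s\le T}\omega_s$, we also have, for every finite $p$,

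$$\|\omega^*\|_p+\sup_s\|\hat\rho^N_s1_{s>\theta}\|_p\le C_\varepsilon. \tag{13}$$

*Lemma 5.2:* For every finite $p$,

$$\mathbb P(\theta<T)=O(\varepsilon^\infty),\qquad \|\omega^*\|_p\le C,\qquad \sup_s\|\hat\rho_s^N1_{s>\theta}\|_p=O(\varepsilon^\infty).$$

*Proof:* Let $\tau_s=(T-s)/\varepsilon$ and $G_s=G(s,\tau_s,Y_s)$. By (12), up to $\theta$,

$$dz_s=-\varepsilon^{-1}G_sz_s\,ds+dX_s,\qquad X_t=0,$$

where $X$ and $Y$ are Itô processes with coefficients bounded by $C_\varepsilon$. Let $\Omega_1$ be the event that their $\frac13$-Hölder seminorms on $[t,\theta]$ are at most $\varepsilon^{-1/24}$. By the Burkholder–Davis–Gundy inequality and Kolmogorov's criterion, these seminorms have $L^p$ norms at most $C_\varepsilon$ for every $p$. Hence $\mathbb P(\Omega_1^c)=O(\varepsilon^\infty)$.

*The deviation.* Up to $\theta$ we have $\Gamma\ge\gamma I$, with $\gamma=1/C_\varepsilon$. Thus $G_s\ge\gamma\tanh(\gamma\tau_s)I$, and the fundamental matrix of $\dot e=-\varepsilon^{-1}G_se$ satisfies

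$$|\Psi(s,u)|\le\frac{\cosh(\gamma\tau_s)}{\cosh(\gamma\tau_u)}\le2e^{-\gamma(s-u)/\varepsilon}.$$

Let $G_s^0$ and $\Pi_s^0$ be $G(\tau_s)$ and $\Pi(\tau_s,\tau_t)$ with $\Gamma$ frozen at $(t,Y_t)$. Then $0\le\Pi^0_s\le I$ and $|\Pi_s^0|\le2e^{-\gamma(s-t)/\varepsilon}$. Pathwise variation of constants gives

$$z_s-\Pi_s^0z_t=\Psi(s,t)X_s+\frac1\varepsilon\int_t^s\Psi(s,u)\big\{G_u(X_s-X_u)+(G_u^0-G_u)\Pi_u^0z_t\big\}du.$$

On $\Omega_1$ we have $|G_u^0-G_u|\le C_\varepsilon\varepsilon^{-1/24}(u-t)^{1/3}$. Each of the three terms is then at most $C_\varepsilon\varepsilon^{1/3-1/24}$. For small $\varepsilon$,

$$|z_s-\Pi_s^0z_t|\le\varepsilon^{1/4}\quad\text{on }\Omega_1,\ s\le\theta. \tag{14}$$

In particular, on $\Omega_1$ we have $|z_s|\le C<\ell$ and $\int_t^\theta|z|^2ds\le C_\varepsilon\varepsilon^{1/2}$.

*The simplex, when $\chi=1$.* Work on $\Omega_1$ with $s\le\theta$. For $s\ge t+\sqrt\varepsilon$, (14) puts $\pi_s/x_s$ within $C_\varepsilon\varepsilon^{1/4}$ of the current Merton weights. For earlier $s$ we have $|Y_s-Y_t|\le\varepsilon^{1/8}$. Then $\pi_s/x_s$ is within $C_\varepsilon\varepsilon^{1/8}$ of $p/x_t$, where $p=\pi_M+(m\Lambda)^{-1/2}\Pi_s^0z_t$ with coefficients frozen at $(t,Y_t)$. Since $0\le\Pi_s^0\le I$, this $p$ lies in the ball (4). By (A4) and compactness of $K$, the weights do not reach $\partial\Delta$ when $\varepsilon$ is small.

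*The slow variables.* By (8) and (12), the drift and squared diffusion coefficient of $Y$ are at most $C+C_\varepsilon(|z|^2+\varepsilon^2)$. On $\Omega_1$ their integrals up to $\theta$ are therefore at most $C$. The exponential martingale inequality gives

$$\mathbb P\big(\Omega_1,\ \sup_{s\le\theta}|Y_s|\ge u\big)\le Ce^{-u^2/C}\qquad(u\ge0). \tag{15}$$

At $u=\ell$ this is $O(\varepsilon^\infty)$, which proves the first claim.

On $\Omega_1\cap\{\theta=T\}$, the moments of $\omega^*$ are bounded by (14) and (15). On the complement, use (13) and Cauchy–Schwarz. The same argument gives the last claim. ∎

### The main result

*Theorem 5.1:* Assume (A1)–(A3), and (A4) if $\chi=1$. For every integer $N\ge0$ and compact $K\subset\mathcal S$, there are $C,\lambda_0>0$ such that the following hold for all $0<\lambda\le\lambda_0$ and all initial states in $K$.

**(a) Value function.**

$$\Big|V-V_M+\sum_{k=0}^N\lambda^{(k+1)/2}\,W_k\Big(t,\frac{T-t}{\sqrt\lambda},Y,z\Big)\Big|\le C\lambda^{(N+2)/2}.$$

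**(b) Feedback rate.** Every supergradient $(p_x,p_\pi)$ of $V$ in $(x,\pi)$ satisfies

$$\Big|\frac{\Lambda^{-1}p_\pi}{\lambda(1-\chi+\chi p_x)}-\rho_N\Big|\le C\lambda^{N/2}.$$

In particular, $|\rho[V]-\rho_N|\le C\lambda^{N/2}$ wherever $V$ is differentiable in $(x,\pi)$.

**(c) Strategies.** The optimal control $\rho^*$ exists, and

$$0\le V-J(\hat\rho^N)\le C\lambda^{N+1},\qquad \mathbb E\Big[\Big(\int_t^T|\rho^*-\hat\rho^N|_\Lambda^2ds\Big)^{1/2}\Big]\le C\lambda^{N/2}.$$

**(d) Tracking error.** Let $A=\int_0^\tau\Pi(u,\tau)(m\Lambda)^{-1}\Pi(u,\tau)\,du$. Under $\hat\rho^N$, with $\tau=(T-t)/\sqrt\lambda$,

$$\Big|\mathbb E\int_t^T|\pi_s-\pi_M(s,x_s,f_s)|^2ds-\sqrt\lambda\big\{z^\top Az+\mathcal K\operatorname{tr}(\bar A\Theta)\big\}\Big|\le C\lambda.$$

*Proof:* Put $n=2N+2$ and $U=U_n$.

*Step 1: performance of the candidates.* Apply Itô's formula to $U$ along $\hat\rho^j$ up to its stopping time, for $j\in\{N,n\}$. On $\{\theta=T\}$ the terminal value is $\Phi(x_T)$. By Lemma 5.2, the discrepancy on $\{\theta<T\}$ has expectation $O(\varepsilon^\infty)$. So (6) gives

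$$J(\hat\rho^j)=U+\mathbb E\int_t^\theta\big(\mathcal H[U]-\tfrac\lambda2m[U]|\rho_j-\rho_n|_\Lambda^2\big)ds+O(\varepsilon^\infty).$$

By (11) and Lemma 5.2,

$$|J(\hat\rho^n)-U|\le C\varepsilon^{n+1},\qquad |J(\hat\rho^N)-U|\le C\varepsilon^{2N+2}. \tag{16}$$

*Step 2: an approximate first-order condition.* Let $(\hat x,\hat\pi)$ be the state under $\hat\rho=\hat\rho^n$. Set

$$Z=\Phi'(\hat x_T),\qquad \hat m_s=1-\chi+\chi\mathbb E_sZ,\qquad g_s=\mathbb E_s[ZQ_s]-\lambda\hat m_s\Lambda\hat\rho_s.$$

Since $Z=e^{-y_T}$, both $Z$ and $1/Z$ have bounded moments of all orders. By Jensen's inequality, so do $\hat m_s$ and $1/\hat m_s$. We claim that for every finite $p$,

$$\sup_{s<T}\|g_s\|_p\le C\varepsilon^{n+1}. \tag{17}$$

Fix $s$ and a deterministic vector $(x_s^1,\pi_s^1)$. For $u\ge s$, let it evolve by $dx^1=(\pi^1)^\top dL$ and $d\pi_i^1=\pi_i^1dL_i$. Because $\Lambda$ does not depend on $(x,\pi)$, the process $(\hat x,\hat\pi)+\delta(x^1,\pi^1)$ solves the state equations with the same control $\hat\rho$.

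Differentiating the drift (6) in $\delta$ at zero, with $\rho$ held fixed, therefore gives the drift of $\zeta_u=\partial U\cdot(x_u^1,\pi_u^1)$. Before $\theta$ we have $\hat\rho=\rho[U]$, so the square in (6) has zero derivative. The drift of $\zeta$ is thus $\partial\mathcal H[U]\cdot(x^1,\pi^1)$.

The stochastic integral in $\zeta$ is a martingale up to $\theta$, since the state is bounded there and $(x^1,\pi^1)$ has all moments. Also $\zeta_T=Zx_T^1$ on $\{\theta=T\}$. Hence, on $\{s<\theta\}$,

$$\mathbb E_s[Zx_T^1]-\zeta_s=\mathbb E_s\Big[\int_s^\theta\partial\mathcal H[U]\cdot(x^1,\pi^1)\,du+1_{\theta<T}(Zx_T^1-\zeta_\theta)\Big].$$

By (11) and Lemma 5.2, the right side is $O(\varepsilon^{n+1})$ in every $L^p$. The initial vector $(1,0)$ gives $x_T^1=1$, and the $i$-th unit vector in $\pi$ gives $x_T^1=Q_{s,i}$. Thus $\mathbb E_sZ-U_x$ and $\mathbb E_s[ZQ_s]-U_\pi$ are $O(\varepsilon^{n+1})$ in every $L^p$ on $\{s<\theta\}$. On that event,

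$$g_s=\big(\mathbb E_s[ZQ_s]-U_\pi\big)-\chi(\mathbb E_sZ-U_x)\frac{U_\pi}{m[U]}.$$

On $\{\theta\le s\}$, Lemma 5.2 gives a contribution $O(\varepsilon^\infty)$. This proves (17).

*Step 3: comparison with an arbitrary control.* Let $\rho=\hat\rho+v\in\mathcal A$ with $J(\rho)>-\infty$. Concavity gives $\Phi(x_T)\le\Phi(\hat x_T)+Z(x_T-\hat x_T)$. By (5),

$$J(\rho)-J(\hat\rho)\le\mathbb E\int_t^T\big(Zv^\top Q_s-\lambda\hat m_T\,v^\top\Lambda\hat\rho-\tfrac\lambda2\hat m_T|v|_\Lambda^2\big)ds.$$

The first two terms are integrable by Cauchy–Schwarz, and the third has a sign. We may therefore condition on the information at time $s$, and the integrand becomes

$$g_s^\top v-\tfrac\lambda2\hat m_s|v|_\Lambda^2\le\frac{g_s^\top\Lambda^{-1}g_s}{\lambda\hat m_s}-\tfrac\lambda4\hat m_s|v|_\Lambda^2.$$

Write $\|v\|_*^2=\mathbb E[\hat m_T\int_t^T|v|_\Lambda^2ds]$. Then (17) and Hölder's inequality give

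$$J(\rho)+\tfrac\lambda4\|\rho-\hat\rho^n\|_*^2\le J(\hat\rho^n)+C\varepsilon^{2n}. \tag{18}$$

*Step 4: parts (a) and (c).* By (16) and (18),

$$|V-U_n|\le C\varepsilon^{n+1}. \tag{19}$$

On $K$ we have $|U_n-U_N|\le C\varepsilon^{N+2}$, which proves (a). The first bound in (c) follows from (16) and (19), and $\rho^*$ exists by Proposition 3.1.

Apply (18) to $\rho^*$ and to $\hat\rho^N$. With (16), this gives $\|\rho^*-\hat\rho^N\|_*\le C\varepsilon^N$. Cauchy–Schwarz and $\mathbb E[1/\hat m_T]\le C$ complete (c).

*Step 5: part (b).* Apply (a) at order $n$ on a compact neighborhood of $K$ in $\mathcal S$. There the second derivatives of $U_n$ in $(x,\pi)$ are bounded uniformly in $\varepsilon$. For a supergradient $p$ at a point of $K$, a unit vector $e$ and small $\delta>0$,

$$\delta\,p\cdot e\ge V(\cdot+\delta e)-V\ge\delta\,\partial U_n\cdot e-C\delta^2-C\varepsilon^{n+2}.$$

Take $\delta=\varepsilon^{N+2}$. Since $e$ is arbitrary, $|p-\partial U_n|\le C\varepsilon^{N+2}$. The same bound holds with $U_N$ in place of $U_n$. As $m[U_N]$ is bounded below on $K$, division by $\lambda$ gives (b).

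*Step 6: part (d).* By (12), before $\theta$ the drift of a function $\varphi\in\mathcal P$ is

$$-\varepsilon^{-1}\mathcal D\varphi+\mathcal L_1\varphi+O(\varepsilon\omega^C),\qquad \mathcal L_1=\mathcal L+B_N^\top\nabla-\tfrac12|Gz|^2\mathcal B.$$

Take $\varphi_0=z^\top Az+\mathcal K\operatorname{tr}(\bar A\Theta)$. Its first term is $\mathcal I|\pi-\pi_M|^2$, so $\varphi_0\in\mathcal P$ and $\mathcal D\varphi_0=|\pi-\pi_M|^2$. At $z=0$, $\mathcal L_1\varphi_0=\operatorname{tr}((A-\bar A)\Theta)$ is transient. Hence $\varphi_1=\mathcal I\mathcal L_1\varphi_0$ lies in $\mathcal P$.

The function $\varepsilon\varphi_0+\varepsilon^2\varphi_1$ vanishes at the horizon and has drift $-|\pi-\pi_M|^2+O(\varepsilon^2\omega^C)$. Itô's formula and Lemma 5.2 give (d). ∎

We add four comments.

- The set $K$ may contain the horizon. The same bounds apply whether $T-t$ is much larger than, comparable to, or much smaller than $\sqrt\lambda$.
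- Already for $N=0$, the value error and the loss of the candidate are $O(\lambda)$, compared with $o(\sqrt\lambda)$ in the first-order theory.
- For $\chi=0$, short and leveraged positions are covered even for power and logarithmic utility.
- At $z=0$, (9) gives $v_1=\frac12\operatorname{tr}\big(\Theta\log\frac{I+e^{-2\tau\Gamma}}2\big)$. Therefore

$$\bar W_1(T,Y,0)=-\tfrac{\log2}2\operatorname{tr}\Theta(T,Y). \tag{20}$$

Through this terminal value, slower trading near the horizon affects the order-$\lambda$ term at earlier times. The same constant appears for a Brownian target in [9, Remark 2.7].

## VI. Examples

### Example 1

Consider the model of [1]: one asset, constant $\mu,\sigma,r$, $\Lambda=1$, $\chi=0$ and $\Phi(x)=x-\eta x^2/2$. Work in the original monetary units, and put

$$\kappa=\frac{\mu-r}{\sigma^2},\qquad A_M(t)=\eta e^{(2r-\kappa^2\sigma^2)(T-t)}.$$

Then $\pi_M=\kappa(e^{-r(T-t)}/\eta-x)$, $\Gamma=\sigma\sqrt{A_M}$ and $\Theta=\sigma^2(1+\kappa)^2\pi_M^2$. Along the Merton path, $\mathbb E\pi_M(s)^2=\pi_M(t)^2A_M(t)/A_M(s)$. Theorem 5.1(a) gives

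$$V=V_M-\frac{\sqrt\lambda}2\Big\{\Gamma\tanh(\tau\Gamma)(\pi-\pi_M)^2+\sigma^3(1+\kappa)^2A_M(t)\pi_M^2\int_t^T\frac{ds}{\sqrt{A_M(s)}}\Big\}+O(\lambda). \tag{21}$$

The theorem covers $x<e^{-r(T-t)}/\eta$. Both $V$ and its approximation are quadratic polynomials in $(x,\pi)$ [1, Proposition 3.1], so (21) extends to all compact sets.

The second term in braces is absent from [1, (32)], so that formula holds at all states only when $\kappa\in\{0,-1\}$. This term is the running cost of following a fluctuating target, the analogue of the welfare loss in [3]. It is lost in [1] because the fast equation is given zero initial data at every slow time, although the terminal condition requires this only at $t=T$.

Part (d) adds a corresponding term to the tracking error. Starting from $\pi=\pi_M$, that error equals

$$\frac{\sqrt\lambda}2\,\sigma(1+\kappa)^2A_M(t)\pi_M^2\int_t^TA_M(s)^{-3/2}ds+O(\lambda).$$

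The trading rate [1, (33)] is our $\rho_0$. Part (b) confirms it and improves its error from $o(\lambda^{-1/2})$ to $O(1)$.

### Example 2

We compute the next term in the same model with $r=0$ and $x<1/\eta$. Let $R=1/\eta-x$, $z=\pi-\kappa R$ and $g=e^{-\kappa^2\sigma^2(T-t)/2}$. Then

$$\bar W_0=\Gamma\big\{\tfrac12z^2+(1+\kappa)^2(1-g)R^2\big\},\qquad \mathcal L=\partial_t+\kappa\sigma^2\pi\,\mathsf d+\tfrac12\sigma^2\pi^2\mathsf d^2,$$

where $\mathsf d=(1+\kappa)\partial_z-\partial_R$. Write $\bar W_1=\frac12e_2z^2+e_1Rz+\frac12e_0R^2$. The equation $\Gamma z\,\partial_z\bar W_1=\mathcal L\bar W_0$ gives

$$e_1=\sigma^2\kappa(1+\kappa)(1+2\kappa),\qquad e_2=\sigma^2\big\{\tfrac14\kappa^2+\kappa(1+\kappa)+(1+\kappa)^2(\tfrac32-g)\big\}.$$

The condition $\bar F_2|_{z=0}=0$ reads $\dot e_0=\kappa^2\sigma^2\{e_0-(1+\kappa)^2e_2\}+e_1^2$. With the terminal value (20), its solution is

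$$e_0=\sigma^2(1+\kappa)^2\big\{(\tfrac12-\tfrac54\kappa^2)(1-g^2)-2(1+\kappa)^2g(1-g)-\kappa^2g^2\log2\big\}.$$

For fixed $t<T$ the transient terms are $O(\varepsilon^\infty)$, so

$$V=V_M-\sqrt\lambda\,\bar W_0-\lambda\bar W_1+O(\lambda^{3/2}),\qquad \rho[V]=-\frac{\Gamma z}{\sqrt\lambda}-e_1R-e_2z+O(\sqrt\lambda).$$

Thus the remainder $O(\lambda)$ in (21) cannot be improved in general. When $e_1\ne0$, the investor trades at a rate of order one even while holding exactly the Merton portfolio.

## VII. Conclusion

Under (A1)–(A3), together with (A4) and (4) when costs are paid from wealth, the value function and optimal trading rate have complete expansions in calendar time and liquidity time. Each coefficient is obtained from one integral in liquidity time and one expectation along the Merton path. The expansions are asymptotic, and we do not claim that they converge. Jumps, unbounded return coefficients and wealth-dependent impact are not covered.
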